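# The Price of Innovation: A Classification of No-regret Evolutionary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicator dynamics carry a guarantee that holds in every game: they have no regret, so time-averaged play approaches the set of coarse correlated equilibria (CCE). In zero-sum games, however, their trajectories cycle. Innovative dynamics, such as Brown–von Neumann–Nash (BNN) and Smith, converge in zero-sum games, and have recently been turned into learning algorithms with a freely chosen revision protocol. We determine exactly which protocols keep the replicator guarantee. A Lipschitz protocol leads to CCE in self-play in all finite games if and only if it is continuous-time mirror descent, that is, replicator dynamics up to the choice of regularizer. Every such protocol therefore cycles in zero-sum games with a fully mixed equilibrium, and none is innovative. We also prove that no Lipschitz protocol leads to correlated equilibrium in all finite games, even in time average. Finally, we establish a tight trade-off between regret and convergence time, and show that averaging rewards over a replay buffer does not remove the regret of BNN or Smith dynamics.

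## 1 Introduction

A central aim of multi-agent reinforcement learning (MARL) is to find simple update rules with guarantees across whole classes of games. Two guarantees are especially sought. The first is convergence of the policies to Nash equilibrium in zero-sum games. The second is the absence of regret, which in any game drives time-averaged play to the set of coarse correlated equilibria (CCE).

Evolutionary game theory has long supplied such rules. Börgers and Sarin [8] showed that Cross learning follows replicator dynamics (RD). RD have no regret [15], and neither do their analogues for other regularizers, known as continuous-time mirror descent or Hessian dynamics [16, 18]. This whole family, however, cycles in zero-sum games with a fully mixed equilibrium [17].

Innovative dynamics, including BNN [9] and Smith [19], converge in all stable games, and hence in all zero-sum games [13]. Zhang, Stella and Barreiro-Gomez [22] brought them into MARL through Experience-replay Innovative Dynamics (ERID), which feeds buffered reward averages to a revision protocol chosen by the designer. Their aim was to carry the guarantees of MARL beyond RD, and later work studies BNN learning under noise [21]. This raises a basic question. *Which revision protocols keep the guarantee of RD in general games, and can any of them also converge in zero-sum games?*

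Earlier answers concern particular families. Mertikopoulos and Sandholm [18] single out Hessian dynamics among Riemannian dynamics, which are linear in payoffs from the outset. Cheung and Piliouras [10] connect regret, lossless passivity and recurrence for policies that are functions of cumulative payoffs. Abdelraouf and Shamma [2] show that passivity implies finite regret, and give numerical examples of regret for non-passive dynamics. A converse passivity theorem for the stability of higher-order RD appears in [1]. Viossat [20] shows that many standard dynamics can miss the correlated equilibria (CE). Hart and Mas-Colell [12] rule out convergence to Nash equilibrium for uncoupled dynamics, but that result does not concern time averages or CE. To our knowledge, no characterization over all protocols was known.

*Contribution.* We give such a characterization for all Lipschitz dynamics whose state is the policy and whose input is the payoff vector.

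1. A protocol leads to CCE in self-play in every finite game if and only if it has no regret, and if and only if it is mirror descent (Theorem 1). Linearity, integrability and convexity are all conclusions. The cycling found in [17] is therefore forced by the CCE guarantee itself.
2. No protocol leads to CE in every finite game (Theorem 2).
3. Learners with regret at most $\rho$ per unit time need time $\Omega(1/\rho)$ to approach a fully mixed equilibrium of a zero-sum game, under a steering condition that the standard dynamics satisfy (Theorem 3). This order is attained.
4. For positively homogeneous protocols, no linear averaging of past rewards removes the regret of an innovative field (Theorem 4).

The proofs extract regret by a periodic payoff feedback, and then generate this feedback inside a finite game whose players all use the protocol under study. Deriving a convex potential from path independence is familiar from market making [4], and closed loops have been used to force regret on gradient descent with hidden-convex losses [7]. The clock in our game adapts the hypnodisk construction of Hofbauer and Sandholm [14]. For RD specifically, the simulation of other dynamical systems is studied in [5].

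Section 2 fixes the definitions. Section 3 contains the theorems and their proofs. Section 4 applies them to specific protocols, and Section 5 concludes.

### 1.1 Motivating Example

Consider an agent with two actions. Let $x$ be the probability of the first action and $d$ its payoff advantage. Suppose that $d$ alternates rapidly between $2$ and $-1$, spending equal time at each value. The first action is then better by $1/2$ on average. In the limit of fast alternation, $x$ follows the average of the two vector fields, which gives Table 1.

**Table 1: Response to a fluctuating payoff advantage.**

| Dynamics | $\dot x$ | Limit of $x$ | Regret per unit time |
|---|---|---|---|
| Replicator | $x(1-x)d$ | $1$ | $0$ |
| Smith | $(1-x)[d]_+-x[-d]_+$ | $2/3$ | $1/6$ |
| BNN | $(1-x)^2[d]_+-x^2[-d]_+$ | $2-\sqrt2$ | $(\sqrt2-1)/2$ |

Smith and BNN dynamics keep playing the worse action forever. One might hope that a better innovative protocol avoids this loss, or that such payoffs never arise in self-play. We show that both hopes fail.

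## 2 Preliminaries

### 2.1 Game Theory

A *finite game* has finitely many players, each with finitely many and at least two actions, and payoffs in $[-1,1]$. For a player with $n$ actions, let $\Delta$ be the simplex of policies, $\Delta^\circ$ the set of fully mixed policies, $e_i$ the pure policies and $u$ the uniform policy. We write $\mathbb R^n_0$ for the vectors with zero sum, and $\bar p$ for the orthogonal projection of $p$ onto $\mathbb R^n_0$. Norms are Euclidean, and a superscript $[k]$ denotes player $k$. A player's *payoff vector* $p$ lists the expected payoffs of its actions against the other players' policies.

A *deviation* is an affine map $\sigma:\Delta\to\Delta$, which replaces action $i$ by the policy $\sigma(e_i)$. A distribution over joint actions is a CE if no player gains from any deviation. It is a CCE if no player gains from a constant deviation.

Along a trajectory of policies, the *time-averaged play* is $\mu_T=\frac1T\int_0^T\bigotimes_k x^{[k]}(t)\,dt$. Under $\mu_T$, a player with policy $x(t)$ and payoff vector $p(t)$ gains $R_\sigma(T)/T$ from $\sigma$, where

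$$R_\sigma(T)=\int_0^T p(t)\cdot\big(\sigma(x(t))-x(t)\big)\,dt .$$

We write $R_y$ when $\sigma$ is the constant $y$. The gain is linear in $\mu_T$. Hence, if $\liminf R_\sigma(T)/T>0$, then $\mu_T$ eventually stays a fixed distance from the set of CE, and also from the set of CCE when $\sigma$ is constant.

### 2.2 Dynamics and Learning

A *field* is a Lipschitz map $V:\Delta\times[-1,1]^n\to\mathbb R^n_0$ with $V_i(x,p)\ge0$ whenever $x_i=0$. A *stream* is a measurable map $p:[0,\infty)\to[-1,1]^n$. The policy follows

$$\dot x=V(x,p(t)).$$

Solutions are unique and remain in $\Delta$. Since $V_i(x,p)\ge-Lx_i$ for some constant $L$, the set $\Delta^\circ$ is also forward invariant.

A *protocol* is a family $(V_n)_{n\ge2}$ with one field for each number of actions. In *self-play*, every player follows the appropriate field with its own payoff vector. Any Lipschitz protocol factors $\eta_{ij}(x,p)\ge0$ define a field by

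$$V_i(x,p)=\sum_j x_j\eta_{ji}(x,p)-x_i\sum_j\eta_{ij}(x,p),$$

which is the form of the dynamics that ERID is designed to follow [22].

The *regret rate* of a field is

$$\rho(V)=\sup_{x(0)\in\Delta^\circ}\ \limsup_{T\to\infty}\ \frac1T\sup_{p(\cdot),\,y\in\Delta}R_y(T).$$

The field has *no regret* if $\rho(V)=0$. We call it:

- *responsive* if $V(x,p)\neq0$ whenever $x\in\Delta^\circ$ and $\bar p\ne0$;
- *innovative* if $x_i=0<V_i(x,p)$ for some $x$, $p$ and $i$;
- *linear* if $V(x,p)=M(x)\bar p$ for linear maps $M(x)$ on $\mathbb R^n_0$;
- *Hessian* if, for a $C^2$ function $h$ on $\Delta^\circ$ with positive definite Hessian on $\mathbb R^n_0$,

$$V(x,p)=(\nabla^2h(x))^{-1}\bar p\qquad(x\in\Delta^\circ). \tag{1}$$

A protocol is responsive if all its fields are. A linear field is never innovative, because $x_i=0$ forces both $V_i(x,p)\ge0$ and $V_i(x,-p)\ge0$.

Equation (1) says that $\frac{d}{dt}\nabla h(x)=\bar p$, which is mirror descent. The choice $h=\sum_i x_i\log x_i$ gives RD. We recall the standard regret bound [16], writing

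$$D_h(y,x)=h(y)-h(x)-\nabla h(x)\cdot(y-x).$$

**Lemma 1.** *A Hessian field has no regret.*

*Proof.* For $y\in\Delta^\circ$, equation (1) gives

$$\frac{d}{dt}D_h(y,x)=-p\cdot(y-x). \tag{2}$$

This identity does not use convexity. Convexity gives $D_h\ge0$, so $R_y(T)\le D_h(y,x(0))$. Taking $y=(1-s)e_i+su$ yields $R_{e_i}(T)\le D_h(y,x(0))+2sT$ for every $s\in(0,1)$ and every stream. ∎

## 3 No-regret Evolutionary Dynamics

We first construct environments that extract regret from a field. We then realize them in self-play and derive the main results.

### 3.1 Regret Pumps

A *pump* for a field $V$ and a deviation $\sigma$ consists of a compact set $C\subseteq\Delta$ and a Lipschitz feedback $f:\Delta\times\mathbb R\to[-1,1]^n$, periodic in time with period $\tau$. It must have the following two properties, where $\operatorname{int}C$ is the interior in the topology of $\Delta$.

**(P1)** Under $p(t)=f(x(t),t)$, every solution with $x(0)\in C$ has $x(\tau)\in\operatorname{int}C$ and $R_\sigma(\tau)>0$.

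**(P2)** Under some Lipschitz stream $p^0$, the solution from $u$ lies in $\operatorname{int}C$ at all sufficiently large times.

The endpoints in (P1) form a compact subset of $\operatorname{int}C$, and the gains have a positive minimum. Grönwall's inequality therefore gives a margin $\theta>0$ with the following robustness property.

**(R)** Let $|\tau'-\tau|\le\theta$, let $x:[0,\tau']\to\Delta$ be absolutely continuous with $x(0)\in C$, and let $p$ be a stream. If

$$\int_0^{\tau'}\Big(\|\dot x-V(x,f(x,t))\|+\|p(t)-f(x,t)\|\Big)\,dt\le\theta,$$

then $x(\tau')\in C$ and $R_\sigma(\tau')\ge\theta$.

A pump can thus be run forever, even with small errors, and it produces regret that grows linearly.

**Lemma 2.** *A field that is not linear has a pump for a constant deviation.*

*Proof.* For $y\in\Delta$, consider the implication

$$\sum_j\lambda_j\bar p_j=0\quad\Longrightarrow\quad\sum_j\lambda_jV(y,p_j)=0, \tag{3}$$

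for finitely many $p_j\in[-1,1]^n$ and probability weights $\lambda_j$. Suppose that it always holds at $y$. Applied to the pair $p,-p$, it shows that $V(y,\cdot)$ is odd. It then extends to arbitrary real weights. Thus $\bar p\mapsto V(y,p)$ is well defined and respects every linear relation, so it extends to a linear map.

Since $V$ is not linear, (3) fails for some $y$, $p_j$ and $\lambda_j$. Take the $1$-periodic step function that equals $p_j$ for a fraction $\lambda_j$ of each period. Smooth it by convolution, and multiply it by a factor slightly below one. This gives a smooth $1$-periodic signal $g$ with values in $(-1,1)^n$ and

$$\int_0^1\bar g(s)\,ds=0,\qquad\int_0^1V(y,g(s))\,ds\ne0 .$$

Choose $c>0$ so small that, for all positive integers $m$, the feedback

$$f_m(x,t)=g(mt)+c(y-x)$$

takes values in $[-1,1]^n$. By periodic averaging, as $m\to\infty$ its solutions converge to those of

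$$\dot x=\int_0^1V\big(x,g(s)+c(y-x)\big)\,ds, \tag{4}$$

uniformly on $[0,1]$ and uniformly in the initial point.

The solutions are uniformly Lipschitz, $y-x\in\mathbb R^n_0$, and $\bar g$ has mean zero. Hence $\int_0^1g(mt)\cdot(y-x)\,dt\to0$ uniformly. It follows that $R_y(1)$ converges uniformly to $c\int_0^1\|y-x\|^2dt$, evaluated along (4).

The point $y$ is not a rest point of (4), so this integral is positive for every initial point. By compactness it has a positive minimum. For large $m$, the feedback $f_m$ is therefore a pump with $C=\Delta$ and $\tau=1$. ∎

If $V$ is linear and responsive, then $G(x)=M(x)^{-1}$ exists and is locally Lipschitz on $\Delta^\circ$. The stream $p=G(x)\dot x$ steers the policy along any sufficiently slow smooth curve. The gain from $\sigma$ is then the line integral of

$$\omega_\sigma=(\sigma(x)-x)\cdot G(x)\,dx .$$

**Lemma 3.** *Let $V$ be linear and responsive. If $\omega_\sigma$ is not exact on $\Delta^\circ$, then $V$ has a pump for $\sigma$.*

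*Proof.* Choose a smooth closed curve $\gamma$ in $\Delta^\circ$, oriented so that $\oint_\gamma\omega_\sigma>0$. Parametrize it with a long period $\tau$. For $\|x-\gamma(t)\|\le\delta$, set

$$f(x,t)=G(x)\big(\dot\gamma(t)+\gamma(t)-x\big).$$

For large $\tau$ and small $\delta$, these balls lie in $\Delta^\circ$ and $f$ takes values in $[-1,1]^n$. Extend $f$ to $\Delta$ by first projecting $x$ onto the ball.

Let $C$ be the closed $\delta$-ball about $\gamma(0)$. The solutions from $C$ are

$$x(t)=\gamma(t)+e^{-t}\big(x(0)-\gamma(0)\big),$$

so they end in $\operatorname{int}C$. Their gains tend uniformly to $\oint_\gamma\omega_\sigma$ as $\delta\to0$, which gives (P1). For (P2), steer slowly from $u$ to $\gamma(0)$, come to rest smoothly, and then use $p^0=0$. ∎

**Lemma 4.** *Let $V$ be responsive.*

*(i) If $V$ has no pump for a constant deviation, then (1) holds for a $C^2$ function $h$ with invertible Hessian.*

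*(ii) If $n\ge3$, then $V$ has a pump for some deviation.*

*Proof.* (i) By Lemma 2 the field is linear, and by Lemma 3 every $\omega_y$ is exact. Subtracting shows that $(y-y')\cdot G\,dx$ is exact for all $y,y'\in\Delta$. Hence $G$ is the derivative of a $C^1$ map $q:\Delta^\circ\to\mathbb R^n_0$. Moreover,

$$\omega_u=(u-x)\cdot dq=d\big[(u-x)\cdot q\big]+q\cdot dx .$$

Thus $q\cdot dx$ is exact, so $q=\nabla h$ and $G=\nabla^2h$ for some $h$.

(ii) Suppose that there is no pump at all. By (i), $q=\nabla h$ is a local $C^1$ coordinate system. The deviation that replaces action $i$ by action $j$ has

$$\omega_\sigma=x_i\,d(q_j-q_i),$$

and this form is exact by Lemma 3. Locally, its potential depends only on $q_j-q_i$, and hence so does $x_i$. Taking $(i,j)=(1,2)$ and $(2,1)$ shows that $x_1$ and $x_2$ are both functions of $q_2-q_1$. This is impossible, because $dx_1$ and $dx_2$ are linearly independent when $n\ge3$. ∎

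### 3.2 Pumps in Self-play

A pump depends explicitly on time, whereas a game is fixed. We supply the time dependence by letting other players act as a clock.

**Lemma 5.** *Suppose that a protocol is responsive and that one of its fields $V_n$ has a pump for $\sigma$. Then, in some finite game, self-play from the uniform profile eventually keeps $\mu_T$ a fixed distance from the set of CE. If $\sigma$ is constant, the same holds for the set of CCE.*

*Proof.* Let $v(w,s)$ be the first component of $V_2\big((w,1-w),(s,-s)\big)$. For $0<w<1$, responsiveness implies that $v$ has a constant nonzero sign on $s>0$, and likewise on $s<0$.

If either sign differs from that of $s$, a player facing the corresponding constant payoffs moves from $u$ towards its worse action. Its regret grows linearly, and both conclusions hold. We may therefore assume that $v$ has the sign of $s$. By continuity, $v(w,0)=0$.

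*Step 1: a slow clock.* For $w\in[0,1]^2$, put

$$\zeta=w-(7/10,\,1/2),\qquad z=\|\zeta\|^2,\qquad a=1/100,\qquad b=1/25 .$$

Let $J$ be rotation by a right angle, and define the polynomial map

$$s(w)=\varepsilon\big[(a+b-2z)\,\zeta+(z-a)(b-z)\,J\zeta\big].$$

Consider the planar system $\dot w_l=v(w_l,s_l(w))$, $l=1,2$.

The annulus $a\le z\le b$ lies in the open unit square. The map $s$ has no zero there, so the annulus contains no rest point. On the inner circle $s$ is a positive multiple of $\zeta$, so $\dot z>0$. On the outer circle it is a negative multiple, so $\dot z<0$.

The solution $w(t)$ from $(1/2,1/2)$ starts on the outer circle, stays in the annulus and never returns to that circle. It is therefore not periodic, so it is injective and meets no periodic orbit. By the Poincaré–Bendixson theorem, it spirals onto a periodic orbit $\Gamma$. Let $w^*(t)$ be a solution on $\Gamma$, with least period $T_0$. The successive crossing times $t_j$ of a short transversal at $w^*(0)$ satisfy

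$$w(t_j)\to w^*(0),\qquad t_{j+1}-t_j\to T_0 . \tag{5}$$

The orbit $\Gamma$ encloses a rest point, and hence encloses the inner disc. Its speed is $O(\varepsilon)$, so $T_0\to\infty$ as $\varepsilon\to0$.

*Step 2: reading the pump from the clock.* Put $m=\lfloor T_0/\tau\rfloor$ and define

$$F_0(x,w^*(t))=f(x,\,m\tau t/T_0).$$

This is well defined and continuous on $\Delta\times\Gamma$. Extend it by Tietze's theorem to a continuous map from $\Delta\times[0,1]^2$ to $[-1,1]^n$.

Divide each interval $[t_j,t_{j+1}]$ into $m$ equal pieces, and let $t'$ denote the time elapsed within a piece. By (5) and continuous dependence, as $j\to\infty$ the lengths of the pieces tend to $T_0/m$, and

$$F_0(x,w(t))-f(x,\,m\tau t'/T_0)\to0$$

uniformly. Also, $T_0/m\to\tau$ as $\varepsilon\to0$.

Fix $\varepsilon$ small and then $j_0$ large. For a learner facing $F_0(x,w(t))$, every piece after $t_{j_0}$ then meets the tolerances of (R), with integral at most $\theta/2$. Take $j_0$ large enough that the solution in (P2) is also in $\operatorname{int}C$ at time $t_{j_0}$.

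For small $\delta>0$, the sets $w([0,t_{j_0}-\delta])$ and $w([t_{j_0},\infty))\cup\Gamma$ are compact and disjoint. Define $F(x,w(t))=p^0(t)$ on the first, put $F=F_0$ on the second, and extend continuously with values in $[-1,1]^n$.

If $\delta$ is small enough, a learner that starts at $u$ and faces $F(x,w(t))$ is in $\operatorname{int}C$ at time $t_{j_0}$. Induction with (R) then gives a gain of at least $\theta$ on every later piece. Hence

$$\liminf_{T\to\infty}R_\sigma(T)/T\ge\theta/(\tau+\theta). \tag{6}$$

The same argument applies to every map sufficiently close to $F$ in the uniform norm.

*Step 3: a finite game.* Take $N\ge6$ players of each of three types.

A player of type $l\in\{1,2\}$ has two actions, with payoffs $\hat s_l$ and $-\hat s_l$. To define $\hat s_l$, replace each monomial $w_1^iw_2^j$ of $s_l$ by the indicator that $i$ designated other players of type 1 and $j$ designated other players of type 2 all choose their first action. This is possible because $s_l$ has degree five. The payoffs lie in $[-1,1]$ provided $\varepsilon$ was chosen small enough.

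A player of type 3 has $n$ actions, and action $i$ pays $F_i(\hat x,\hat w)$. Here $\hat x$ is the empirical action distribution of the other type-3 players, and $\hat w_l$ is the fraction of type-$l$ players choosing their first action.

Suppose that the players of each type share a policy, described by $w_1$, $w_2$ and $x$ respectively. Their payoff vectors are then $(s_l(w),-s_l(w))$ for $l=1,2$, and $F^N(x,w)=\mathbb E\,F(\hat x,\hat w)$ for type 3. By uniqueness of solutions, self-play from the uniform profile preserves this sharing. Types 1 and 2 therefore follow the clock exactly.

By Chebyshev's inequality and uniform continuity, $F^N\to F$ uniformly as $N\to\infty$. For large $N$, every type-3 player satisfies (6). ∎

### 3.3 Protocols and Coarse Correlated Equilibrium

We can now state the classification.

**Theorem 1.** *For a protocol $(V_n)_{n\ge2}$, the following are equivalent.*

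*(a) Every $V_n$ has no regret.*

*(b) In every finite game, self-play from every fully mixed profile drives $\mu_T$ to the set of CCE.*

*(c) The protocol is responsive and, in every finite game, self-play from the uniform profile drives $\mu_T$ to the set of CCE.*

*(d) Every $V_n$ is Hessian.*

*Proof.* Lemma 1 gives (d) ⇒ (a). Under (a), every limit point of $\mu_T$ satisfies the CCE inequalities, which gives (b).

Suppose that $V_n(x,p)=0$ with $x\in\Delta^\circ$ and $\bar p\ne0$. A player that starts at $x$ and faces the constant payoffs $p$ then has regret $\max_ip_i-p\cdot x>0$ per unit time. Thus (b) implies responsiveness, and hence (c).

Assume (c). By Lemma 5, no $V_n$ has a pump for a constant deviation. By Lemma 4(i), each $V_n$ has the form (1) with $\nabla^2h$ invertible. The signature of $\nabla^2h$ is constant on the connected set $\Delta^\circ$, so it suffices to prove positivity at $u$.

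If $\nabla^2h(u)$ has a negative eigenvalue, then $D_h(y,u)<0$ for some $y\in\Delta^\circ$ near $u$. Consider the symmetric two-player game in which action $i$ against action $j$ pays $y_i-\mathbf 1_{\{i=j\}}$. From the uniform profile, both players have the same policy $x(t)$ and the payoff vector $y-x(t)$. By (2),

$$\frac d{dt}D_h(y,x)=-\|y-x\|^2\le0 .$$

So $D_h(y,x(t))\le D_h(y,u)<0$ for all $t$. Since $D_h(y,\cdot)$ is continuous and vanishes at $y$, the policy stays a fixed distance from $y$. Hence $R_y(T)=\int_0^T\|y-x\|^2dt$ grows linearly, contradicting (c). ∎

The recurrence argument of [17] now applies to every protocol with the CCE guarantee.

**Corollary 1.** *A protocol satisfying the conditions of Theorem 1 has no innovative field. In every two-player zero-sum game with a fully mixed equilibrium, almost every fully mixed initial profile is recurrent under self-play, and every nonstationary fully mixed solution stays a fixed distance from the set of Nash equilibria.*

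*Proof.* Hessian fields are linear, by continuity also on the boundary, so they are not innovative.

The map $q=\nabla h$ is injective by strict convexity. It maps onto $\mathbb R^n_0$, because solutions remain in $\Delta^\circ$ and satisfy $\dot q=\bar p$ for every stream. It is therefore a $C^1$ diffeomorphism. Each $\dot q^{[k]}$ depends only on the opponent's coordinates, so self-play preserves volume in these coordinates.

Let $x_*$ be a fully mixed equilibrium. The zero-sum property gives

$$\sum_{k=1}^2p^{[k]}\cdot\big(x_*^{[k]}-x^{[k]}\big)=0. \tag{7}$$

By (2), the sum $H$ of the two divergences $D_{h^{[k]}}(x_*^{[k]},x^{[k]})$ is conserved. For each player, $D_h(y,x)\ge0$ gives

$$D_h(x_*,x)\ge q\cdot(y-x_*)+h(x_*)-h(y).$$

Maximizing over $y$ in a small ball about $x_*$ shows that the sublevel sets of $H$ are compact in the $q$ coordinates. Poincaré's recurrence theorem now applies.

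Compactness also shows that every limit point of a fully mixed solution is fully mixed. If such a limit point is an equilibrium, the conserved quantity $H$ associated with it is zero, so the solution is stationary. ∎

### 3.4 Protocols and Correlated Equilibrium

Regret matching reaches CE in every finite game by storing a cumulative regret for each pair of actions [11]. The next result shows that a learner whose only state is its policy cannot do so.

**Theorem 2.** *For every protocol, there are a finite game and a fully mixed initial profile from which self-play eventually keeps $\mu_T$ a fixed distance from the set of CE. If the protocol is responsive, the initial profile can be taken to be uniform.*

*Proof.* If the protocol is not responsive, use the constant payoffs from the proof of Theorem 1. Otherwise, $V_3$ has a pump by Lemma 4(ii), and Lemma 5 applies. ∎

### 3.5 Protocols with Small Regret

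Corollary 1 leaves open whether a small amount of regret can buy fast convergence. Consider a two-player zero-sum game with a fully mixed equilibrium $x_*$. The players may use different fields, both bounded in norm by $B$. Fix $r,\delta,\kappa>0$ such that, for each player and each policy $x$ within distance $r$ of its equilibrium policy:

- all coordinates of $x$ are at least $\delta$;
- for every unit vector $e\in\mathbb R^n_0$, some $p\in[-1,1]^n$ satisfies $e\cdot V(x,p)\ge\kappa$.

We call the second requirement the *steering condition*. Put

$$\lambda=\kappa/B\le1,\qquad\varepsilon=\frac{r\sqrt{\lambda\delta}}{10},\qquad d(t)=\max_k\|x^{[k]}(t)-x_*^{[k]}\|.$$

**Theorem 3.** *Suppose that both fields have regret rate at most $\rho\le\varepsilon/2$. If a solution has $d(0)\ge r$ and $d(T)\le\varepsilon$, then*

$$\rho\,T\ \ge\ \frac{\kappa\,\delta\,r^2}{32B^2}.$$

*Proof.* By starting at the last time in $[0,T]$ at which $d=r$, we may assume that $d(0)=r$ and $d\le r$ on $[0,T]$.

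We allow *relaxed* streams, which choose a distribution over payoff vectors at each time and replace $V$ and $p$ by their means. By the Filippov–Ważewski relaxation theorem [6], every relaxed trajectory of a Lipschitz control system is, on a bounded time interval, a uniform limit of ordinary trajectories with the same initial point. Applying this to the pair $(x,R_y)$ shows that relaxed streams do not increase the regret rate.

By the steering condition and separation, the convex hull of $V(x,[-1,1]^n)$ contains the ball of radius $\kappa$ in $\mathbb R^n_0$. Hence every path in the $r$-ball with speed at most $\kappa$ is generated by a relaxed stream.

For either player, call $\int\big(p\cdot(x_*-x)-\rho\big)dt$ the *net gain* of a path. A closed path in $\Delta^\circ$ can be repeated forever, so its net gain is at most zero. We build a closed path for each player in three parts.

*Part 1: retrace the solution.* Travel from $x(T)$ to $x(0)$ with velocity $-\lambda\dot x(t)$ at the point $x(t)$. This takes time $T/\lambda$. Let $\tilde p(t)$ be the mean payoff vector used at that point.

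Mixing the forward and backward controls in the ratio $\lambda:1$ holds the policy at $x(t)$. Its mean payoff vector is $m=(\lambda p+\tilde p)/(1+\lambda)$. This mixture can be applied forever, so $m_i-m\cdot x\le\rho$ for all $i$. These differences have mean zero under $x$, so each is at least $-\rho/\delta$. Consequently $m\cdot(x_*-x)\ge-\rho/\delta$.

Let $R_{x_*}(T)$ be the gain along the original solution. The net gain of Part 1 is

$$\frac1\lambda\int_0^T\big(\tilde p\cdot(x_*-x)-\rho\big)\,dt\ \ge\ -R_{x_*}(T)-\frac{3\rho T}{\lambda\delta}.$$

*Part 2: pull towards equilibrium.* From $x(0)$, apply $p=(x_*-x)/\|x_*-x\|$ until $\|x-x_*\|\le\varepsilon$. The gain per unit time is $\|x-x_*\|\ge\varepsilon>\rho$, so this part ends in finite time.

Its net gain per unit time is at least $\|x-x_*\|/2$. The net gain is therefore nonnegative for both players. One player starts at distance $r$ and moves at speed at most $B$, so its net gain is at least

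$$\frac{r^2-\varepsilon^2}{4B}\ge\frac{99\,r^2}{400B}.$$

*Part 3: close the path.* Move straight to $x(T)$ at speed $\kappa$. This segment lies in the $\varepsilon$-ball and takes time at most $2\varepsilon/\kappa$. Since $\|p\|\le\sqrt n$, $\rho\le\varepsilon/2$ and $n\delta\le1$, its net gain is at least

$$-\frac{3\sqrt n\,\varepsilon^2}{\kappa}\ge-\frac{3r^2}{100B}.$$

Now add the net gains of the two closed paths. The terms $R_{x_*}(T)$ cancel by (7), leaving

$$0\ \ge\ -\frac{6\rho T}{\lambda\delta}+\frac{99\,r^2}{400B}-\frac{6r^2}{100B}\ =\ -\frac{6\rho T}{\lambda\delta}+\frac{3r^2}{16B}.$$

Rearranging proves the claim. ∎

### 3.6 Protocols with Experience Replay

The analysis in [22] takes the buffer to be short on the time scale of the policy. We now allow buffers of any fixed length. A *replay kernel* is a finite signed measure $\nu$ on $[0,\infty)$ with total mass one. The learner follows

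$$\dot x(t)=V\Big(x(t),\int p(t-s)\,\nu(ds)\Big), \tag{8}$$

where $p=0$ at negative times. This covers sliding windows, exponential averages and optimistic extrapolation. We assume that $V$ is positively homogeneous in $p$, which also defines it for all payoff vectors.

**Theorem 4.** *Let $V$ be responsive and positively homogeneous, let $\nu$ be any replay kernel, and start (8) at $u$.*

*(i) If $V$ is not linear, and in particular if it is innovative, then some stream and some $y$ give $\liminf R_y(T)/T>0$.*

*(ii) If $n\ge3$, then some stream and some deviation give $\liminf R_\sigma(T)/T>0$.*

*Proof.* Take the pump from Lemma 2 in case (i), and from Lemma 4(ii) in case (ii). Choose $t_0$ at which the solution in (P2) lies in $\operatorname{int}C$.

Use the stream $p(t)=\varepsilon P(\varepsilon t)$, and pass to the slow time $\varepsilon t$. Gains are unchanged by this rescaling, and homogeneity turns (8) into

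$$\dot x=V(x,\tilde P),\qquad\tilde P(t)=\int P(t-\varepsilon s)\,\nu(ds).$$

Set $P=p^0$ on $[0,t_0)$ and $P(t)=f(x(t),t-t_0)$ afterwards. The resulting causal equation has Lipschitz data, so it has a unique solution.

The speed of $x$ is bounded independently of $\varepsilon$. Thus $P$ is uniformly Lipschitz apart from possible jumps at $0$ and $t_0$. On every interval of length at most $\max(t_0,\tau)$,

$$\int\|\tilde P-P\|\,dt\le L\int\min(\varepsilon s,1)\,|\nu|(ds),$$

with $L$ independent of the interval and of $\varepsilon$. The right side tends to zero with $\varepsilon$, by dominated convergence.

For small $\varepsilon$, we therefore have $x(t_0)\in C$, and (R) applies to every later period. Each period lasts $\tau/\varepsilon$ in the original time and adds at least $\theta$ to the gain. ∎

## 4 Evaluation

We evaluate the results analytically, first on specific protocols and then by checking the sharpness of Theorem 3.

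### 4.1 The Protocols of ERID

ERID is instantiated in [22] with BNN, Smith, and Smith-replicator-based pairwise dynamics. With policy bounds $0$ and $1$ in the last case, their protocol factors $\eta_{ij}$ are

$$[p_j-p\cdot x]_+,\qquad[p_j-p_i]_+,\qquad(1-x_j)[p_j-p_i]_+ .$$

All three fields are Lipschitz, innovative and positively homogeneous. They satisfy $p\cdot V(x,p)>0$ for $x\in\Delta^\circ$ and $\bar p\ne0$. They are therefore responsive and, by compactness, satisfy the steering condition.

By Theorem 1, each fails to reach CCE in some finite game under self-play from the uniform profile. By Theorem 4, each can be made to incur linear regret under every replay kernel.

Linearity alone does not restore the guarantee. Multiply RD by a positive Lipschitz learning rate $\phi(x)$. In the log-ratio coordinates $\ell_i=\log(x_i/x_n)$, the Hessian condition requires every form $\phi^{-1}d\ell_i$ to be exact. Then $\phi$ depends on $\ell_i$ alone, for each $i<n$. For $n\ge3$, it must be constant. Thus any nonconstant policy-dependent learning rate of this kind destroys the CCE guarantee of RD.

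### 4.2 Sharpness of the Trade-off

Consider replicator–mutator dynamics, whose convergence in zero-sum games is studied in [3]:

$$V_i(x,p)=x_i(p_i-p\cdot x)+\beta(u_i-x_i).$$

Since $\frac d{dt}\log x_i\ge p_i-p\cdot x-\beta$, the regret rate is at most $\beta$. For a unit vector $e\in\mathbb R^n_0$ and a policy with all coordinates at least $\delta$, we have $e\cdot V(x,e)\ge\delta-\beta$. The constants of Theorem 3 can therefore be chosen independently of small $\beta$.

In matching pennies or standard rock-paper-scissors, the equilibrium is uniform. Let $H=\sum_k\mathrm{KL}(u\,\|\,x^{[k]})$. By (7) and $\log s\le s-1$,

$$\dot H=-\beta\sum_k\Big(\sum_i\frac{u_i^2}{x_i^{[k]}}-1\Big)\le-\beta H .$$

By Pinsker's inequality, the policies reach any fixed neighborhood of the equilibrium in time $O(1/\beta)$. The order $1/\rho$ in Theorem 3 is therefore tight.

## 5 Conclusion

We have classified the Lipschitz protocols that retain the general guarantee of replicator dynamics. They are exactly the mirror descent dynamics, whether the guarantee is required against arbitrary payoffs or only in self-play. All of them cycle in zero-sum games with a fully mixed equilibrium, and no protocol reaches correlated equilibrium in every finite game. Within this class, convergence in zero-sum games must be paid for with regret, at the rate given by Theorem 3. A learner that needs both guarantees must leave the class, for instance through additional state or explicit time dependence, as optimistic and annealed methods do.

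Two questions remain open: i) which protocols lead to CCE when the number of players is bounded or the initial profile is generic, since our construction uses many players who all start from the uniform policy; and ii) how many state variables a time-invariant Lipschitz learner needs in order to reach correlated equilibrium.
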